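# A short convergence proof for the inertial subgradient extragradient method with a strongly convex Bregman function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the strong convergence theorem of Ali, Ugwunnadi, Lawan and Khan for an inertial subgradient extragradient method in reflexive Banach spaces. Their proof uses four hypotheses that their statement omits: strong convexity of the Bregman function, demiclosedness, relaxation parameters bounded away from zero and, when the demigeneralized constant is positive, quasi-Bregman nonexpansiveness of the relaxed maps. We prove the theorem under these hypotheses and show that it is false if any one of them is deleted. The proof needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences.

**Keywords** Bregman distance · Bregman demigeneralized map · Variational inequality · Halpern iteration · Subgradient extragradient method

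**Mathematics Subject Classification** 47H09 · 47J25

## 1 Introduction

Many iterative methods look for a point that solves a variational inequality and is also fixed by a given map. This paper concerns the convergence proof of one such method.

Let $E$ be a real reflexive Banach space and $C\subset E$ a nonempty closed convex set. Let $f:E\to\mathbb R$ be a strongly coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. These assumptions stand for the whole paper. We write $f^*$ for the conjugate of $f$ and

$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle\ge 0$$

for the Bregman distance. The Bregman projection $P^f_Kx$ is the minimizer of $D_f(\cdot,x)$ over a set $K$. For $A:E\to E^*$, put

$$VI(C,A)=\{q\in C:\langle c-q,Aq\rangle\ge0\ \text{ for all }c\in C\}.$$

Let $T:\operatorname{dom}T\subset E\to E$ have a nonempty fixed point set $F(T)$, and let $k<1$. The map $T$ is *$(k,0)$-Bregman demigeneralized* if

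$$\langle x-q,\nabla f(x)-\nabla f(Tx)\rangle\ge(1-k)D_f(x,Tx)\qquad(x\in\operatorname{dom}T,\ q\in F(T)).\tag{1.1}$$

It is *quasi-Bregman nonexpansive* if $D_f(q,Tx)\le D_f(q,x)$ for the same $x$ and $q$.

Korpelevich's extragradient method [9] solves monotone Lipschitz variational inequalities with two projections onto $C$ per step. Censor, Gibali and Reich [7] showed that the second projection can be taken onto a half-space. Kraikaew and Saejung [10] added a Halpern anchor and obtained strong convergence in Hilbert spaces. Khan et al. [8] treated an inertial version in 2-uniformly convex, uniformly smooth spaces. Ali, Ugwunnadi, Lawan and Khan [1] then considered the following scheme, with $x_0,x_1,u\in E$ and $n\ge1$:

$$\begin{cases}
w_n=\nabla f^*\big((1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1})\big),\\
y_n=P^f_C\nabla f^*(\nabla f(w_n)-\lambda Aw_n),\\
K_n=\{z\in E:\langle z-y_n,\nabla f(w_n)-\lambda Aw_n-\nabla f(y_n)\rangle\le0\},\\
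z_n=P^f_{K_n}\nabla f^*(\nabla f(w_n)-\lambda Ay_n),\\
v_n=S_nz_n,\quad\text{where } S_n=\nabla f^*\circ\big((1-\alpha_n)\nabla f+\alpha_n\nabla f\circ T\big),\\
x_{n+1}=\nabla f^*\big(\delta_n\nabla f(x_n)+\beta_n\nabla f(v_n)+\gamma_n\nabla f(u)\big).
\end{cases}\tag{1.2}$$

The scheme presupposes $z_n\in\operatorname{dom}T$, which is automatic if $\operatorname{dom}T=E$. Their main result [1, Theorem 3.3] asserts that $x_n\to P^f_\Omega u$, where $\Omega=F(T)\cap VI(C,A)$. There $T$ satisfies (1.1), $A$ is monotone and $L$-Lipschitz, and $0<\lambda<\alpha/L$.

The printed statement does not define $\alpha$, and it is false without further hypotheses. Its proof uses the following four.

- **(H1)** $\alpha>0$ and $D_f(x,y)\ge\frac\alpha2\|x-y\|^2$ for all $x,y\in E$.
- **(H2)** If $q_j\in\operatorname{dom}T$, $q_j\rightharpoonup q$ and $\|q_j-Tq_j\|\to0$, then $q\in F(T)$.
- **(H3)** $\liminf_n\alpha_n>0$.
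- **(H4)** Either $k\le0$, or every $S_n$ is quasi-Bregman nonexpansive.

In the numbering of [1], (H1) is used just before (3.5), (H2) just after (3.24), (H3) to obtain (3.23), and (H4) in (3.7); Lemma 3.1 of that paper covers only $k\le0$. We prove the theorem with these four hypotheses made explicit. Section 5 shows that none of them can be deleted.

The usual proof of such a theorem first bounds the iterates and then applies the sequence lemmas of Xu [18] and Maingé [11] in two cases. The cases can be packaged in a single lemma, as Saejung and Yotkaew [15] did; see [2, 4, 16] for related arguments. These lemmas concern one-step recursions, so the term $x_{n-1}$ needs extra work. For instance, Case 2 in [1] uses $D_f(p,x_{\tau(n)-1})\le D_f(p,x_{\tau(n)+1})$, which the definition of Maingé's indices $\tau(n)$ does not give. Another known device avoids the cases. After proving boundedness, one divides the residual by $\gamma_n$ and absorbs it into the error term of Xu's lemma. We recall this idea from Wang, Wang and Xu [17], and it underlies (3.6) below.

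Two observations shorten these arguments.

1. We keep the anchor term in the exact form $D_f(p,u)-D_f(x_{n+1},u)$, in place of the customary $\langle x_{n+1}-p,\nabla f(u)-\nabla f(p)\rangle$. The exact term is bounded above from the outset, and the minimality of $p$ controls it directly. Thus we need neither a boundedness step, nor the convexity of $\Omega$, nor the variational characterization of $P^f_\Omega u$. The identity that produces this term also replaces the gauge of uniform convexity of $f^*$ and the function $V_f$ used in [1].
2. With $a_n=D_f(p,x_n)$, the quantity $\max\{a_n,\frac12(a_n+a_{n-1})\}$ turns the inertial recursion into a one-step contraction.

## 2 Preliminaries

We quote two standard facts about $f$. Since $f$ is Legendre and strongly coercive, $\nabla f:E\to E^*$ is a bijection with inverse $\nabla f^*$ [5]. Since $f$ is convex, and is bounded and uniformly Fréchet differentiable on bounded sets, $\nabla f$ is norm-to-norm uniformly continuous on bounded sets [14, Proposition 2.1].

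Assume (H1). Each $D_f(\cdot,x)$ is continuous and strictly convex, hence weakly lower semicontinuous, and it has bounded sublevel sets. By reflexivity it attains its minimum on every nonempty weakly sequentially closed set. If $K$ is nonempty, closed and convex and $\xi\in E^*$, then $P_K^f\nabla f^*(\xi)$ is the unique minimizer of $f-\xi$ on $K$. The first-order optimality condition reads

$$y=P^f_K\nabla f^*(\xi)\iff y\in K\ \text{ and }\ \langle c-y,\xi-\nabla f(y)\rangle\le0\ \text{ for all }c\in K.\tag{2.1}$$

Adding (H1) for $(x,y)$ and $(y,x)$ gives $\alpha\|x-y\|^2\le\langle x-y,\nabla f(x)-\nabla f(y)\rangle$, so

$$\alpha\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|.\tag{2.2}$$

Expanding the definition of $D_f$ gives the three-point identity

$$\langle q-y,\nabla f(x)-\nabla f(y)\rangle=D_f(q,y)+D_f(y,x)-D_f(q,x).\tag{2.3}$$

Suppose that $\nabla f(y)=\sum_it_i\nabla f(b_i)$ is a finite convex combination. Put $x=b_i$ in (2.3), multiply by $t_i$ and sum. The left side vanishes, so

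$$D_f(q,y)=\sum_it_i\big[D_f(q,b_i)-D_f(y,b_i)\big].\tag{2.4}$$

This is the familiar centroid identity for Bregman distances (compare [3]), written in the dual variables.

## 3 Main Results

In this section (H1) holds, $A:E\to E^*$ is monotone on $C$ and $L$-Lipschitz on $E$, and $0<\lambda<\alpha/L$. The two lemmas are standard, and we prove them in full. The first is the Bregman form of the extragradient estimate (see [1, 7, 13]). The second is Minty's argument [12].

**Lemma 3.1** *For every $q\in VI(C,A)$, the points in (1.2) satisfy*

$$D_f(q,z_n)\le D_f(q,w_n)-\tfrac{\alpha-\lambda L}{2}\big(\|w_n-y_n\|^2+\|y_n-z_n\|^2\big).$$

*Proof* We omit the index $n$. By (2.1), $C\subset K$, so $q\in K$. Now (2.1) for $z$, and the fact that $z\in K$, give

$$\langle q-z,\nabla f(w)-\nabla f(z)\rangle\le\lambda\langle q-z,Ay\rangle,\qquad
\langle z-y,\nabla f(w)-\nabla f(y)\rangle\le\lambda\langle z-y,Aw\rangle.$$

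Add these inequalities and use (2.3):

$$D_f(q,z)-D_f(q,w)+D_f(z,y)+D_f(y,w)\le\lambda\langle q-y,Ay\rangle+\lambda\langle z-y,Aw-Ay\rangle.$$

Since $y\in C$, we have $\langle q-y,Ay\rangle\le\langle q-y,Aq\rangle\le0$. The last term is at most $\frac{\lambda L}2(\|w-y\|^2+\|y-z\|^2)$. Applying (H1) to $D_f(z,y)$ and $D_f(y,w)$ finishes the proof. □

**Lemma 3.2** *Let $\{w_j\}$ be any sequence with $w_j\rightharpoonup q$, and let $y_j=P^f_C\nabla f^*(\nabla f(w_j)-\lambda Aw_j)$. If $\|w_j-y_j\|\to0$, then $q\in VI(C,A)$.*

*Proof* Both sequences are bounded and $y_j\rightharpoonup q$, so $q\in C$. For $c\in C$, monotonicity and (2.1) give

$$\lambda\langle c-y_j,Ac\rangle\ge\lambda\langle c-y_j,Ay_j\rangle\ge\big\langle c-y_j,\nabla f(w_j)-\nabla f(y_j)+\lambda(Ay_j-Aw_j)\big\rangle.$$

The right side tends to $0$, so $\langle c-q,Ac\rangle\ge0$. Replace $c$ by $q+t(c-q)$, divide by $t$ and let $t\downarrow0$ to get $\langle c-q,Aq\rangle\ge0$. □

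We can now prove the convergence theorem. The labels (C2) and (C3) are those of [1]. Its condition (C1), namely $0<a\le\sigma_n<\beta_n\le\frac12$, is not needed.

**Theorem 3.3** *Let $E$, $C$ and $f$ be as in Section 1. Let $A:E\to E^*$ be monotone on $C$ and $L$-Lipschitz on $E$, let $T$ be $(k,0)$-Bregman demigeneralized, and suppose that $\Omega=F(T)\cap VI(C,A)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.2), where $\sigma_n\in[0,\frac12]$, $\alpha_n,\delta_n,\beta_n,\gamma_n\in(0,1)$ and $\delta_n+\beta_n+\gamma_n=1$. Assume (H1)–(H4), $0<\lambda<\alpha/L$, and*

- *(C2) $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;*
- *(C3) $0<\liminf_n\delta_n\le\limsup_n\delta_n<1$.*

*Then $P^f_\Omega u$ is well defined and $\{x_n\}$ converges strongly to it.*

*Proof* The set $F(T)$ is weakly sequentially closed by (H2). So is $VI(C,A)$, by Lemma 3.2, because $w_j\in VI(C,A)$ implies $y_j=w_j$ by (2.1). Hence $D_f(\cdot,u)$ has a minimizer $p$ on $\Omega$. We show that $x_n\to p$, which also proves that the minimizer is unique. Put

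$$a_n=D_f(p,x_n),\qquad m_n=\max\{a_n,\tfrac12(a_n+a_{n-1})\},$$

$$r_n=\|v_n-x_{n+1}\|^2+\|x_{n+1}-x_n\|^2+\|x_n-w_n\|^2+\|w_n-y_n\|^2+\|y_n-z_n\|^2.$$

*Step 1: an estimate for one iteration.* First,

$$D_f(p,v_n)\le D_f(p,z_n).\tag{3.1}$$

For $k>0$ this is (H4). For $k\le0$, (1.1) and (2.3) give $D_f(p,Tz_n)\le D_f(p,z_n)$, and (3.1) follows from (2.4). Next, (2.4) and $\sigma_n\le\frac12$ give

$$D_f(p,w_n)\le(1-\sigma_n)\big[a_n-D_f(w_n,x_n)\big]+\sigma_na_{n-1}\le m_n-\tfrac12D_f(w_n,x_n),\tag{3.2}$$

$$\begin{aligned}a_{n+1}={}&\delta_n\big[a_n-D_f(x_{n+1},x_n)\big]+\beta_n\big[D_f(p,v_n)-D_f(x_{n+1},v_n)\big]\\&+\gamma_n\big[D_f(p,u)-D_f(x_{n+1},u)\big].\end{aligned}\tag{3.3}$$

In (3.3), bound $a_n$ by $m_n$, and bound $D_f(p,v_n)$ by (3.1), Lemma 3.1 and (3.2) in turn. By (C2) and (C3), $\delta_n$ and $\beta_n$ are bounded away from $0$. Hence (H1) yields a constant $\kappa>0$ such that, for all $n\geq 1$,

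$$a_{n+1}\le(1-\gamma_n)m_n+\gamma_n\big[D_f(p,u)-D_f(x_{n+1},u)\big]-\kappa r_n.\tag{3.4}$$

*Step 2: for each $\varepsilon>0$ and all sufficiently large $n$,*

$$a_{n+1}\le(1-\gamma_n)m_n+\gamma_n\varepsilon.\tag{3.5}$$

Otherwise (3.4) shows that, for infinitely many $n$,

$$D_f(x_{n+1},u)+\kappa\,r_n/\gamma_n<D_f(p,u)-\varepsilon.\tag{3.6}$$

Both terms on the left are nonnegative. Along these indices, therefore, $x_{n+1}$ is bounded and $r_n\to0$. Pass to a subsequence of them along which $x_{n+1}\rightharpoonup q$. Along it, $w_n\rightharpoonup q$, $z_n\rightharpoonup q$, $\|w_n-y_n\|\to0$ and $\|z_n-v_n\|\to0$.

Lemma 3.2 gives $q\in VI(C,A)$. By (2.2), (H3) and the uniform continuity of $\nabla f$ on bounded sets,

$$\alpha\|z_n-Tz_n\|\le\|\nabla f(z_n)-\nabla f(Tz_n)\|=\alpha_n^{-1}\|\nabla f(z_n)-\nabla f(v_n)\|\to0,$$

so $q\in F(T)$ by (H2). Thus $q\in\Omega$. But (3.6) and weak lower semicontinuity give $D_f(q,u)\le D_f(p,u)-\varepsilon$, contradicting the choice of $p$.

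*Step 3: conclusion.* Fix $\varepsilon>0$ and let $e_n=\max\{m_n-\varepsilon,0\}$. We have $a_n-\varepsilon\le e_n$, and (3.5) gives $a_{n+1}-\varepsilon\le(1-\gamma_n)e_n$ for large $n$. By the definition of $m_{n+1}$,

$$e_{n+1}\le(1-\gamma_n/2)\,e_n$$

for large $n$. Since $\sum\gamma_n=\infty$, we get $e_n\to0$, so $\limsup_n a_n\le\varepsilon$. As $\varepsilon$ was arbitrary, $a_n\to0$, and (H1) gives $x_n\to p$. □

**Corollary 3.4** *Let $T$ be quasi-Bregman nonexpansive, and assume (H1)–(H3). If $A$, $\Omega$ and the parameters are as in Theorem 3.3, then $x_n\to P^f_\Omega u$.*

*Proof* By (2.3), $T$ satisfies (1.1) with $k=0$, so (H4) holds. □

## 4 Applications

We record two settings in which (H2) or (H4) can be checked directly. In both, $A$ and the parameters are as in Theorem 3.3.

For a maximal monotone operator $U:E\to2^{E^*}$ and $\mu>0$, the resolvent $\operatorname{Res}^f_{\mu U}=(\nabla f+\mu U)^{-1}\circ\nabla f$ is single-valued, is defined on all of $E$, and has fixed point set $U^{-1}(0)$ (see [6]).

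**Theorem 4.1** *Assume (H1) and (H3). Let $T=\operatorname{Res}^f_{\mu U}$, and suppose that $\Omega=U^{-1}(0)\cap VI(C,A)\neq\emptyset$. Then $x_n\to P^f_\Omega u$.*

*Proof* We have $\mu^{-1}(\nabla f(x)-\nabla f(Tx))\in U(Tx)$. If $0\in Uq$, monotonicity gives $\langle q-Tx,\nabla f(x)-\nabla f(Tx)\rangle\le0$. So $T$ is quasi-Bregman nonexpansive by (2.3).

If $q_j\rightharpoonup q$ and $\|q_j-Tq_j\|\to0$, then $Tq_j\rightharpoonup q$ and $\|\nabla f(q_j)-\nabla f(Tq_j)\|\to0$. Hence $\langle b-q,b^*\rangle\ge0$ whenever $b^*\in Ub$, and maximality gives $0\in Uq$. This is (H2), so Corollary 3.4 applies. □

**Theorem 4.2** *Let $E$ be a Hilbert space, $f=\frac12\|\cdot\|^2$ and $\alpha=1$. Let $T$ satisfy (1.1) with $k\in(0,1)$, and let $\Omega\ne\emptyset$. If (H2) and (H3) hold and $\alpha_n\le1-k$ for all $n$, then $\{x_n\}$ converges strongly to the point of $\Omega$ nearest to $u$.*

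*Proof* For $q\in F(T)=F(S_n)$, expanding the square and using (1.1) gives

$$\|S_nx-q\|^2\le\|x-q\|^2-\alpha_n(1-k-\alpha_n)\|x-Tx\|^2.$$

Thus (H4) holds, and Theorem 3.3 applies. □

## 5 Numerical examples

The following examples are computed exactly. Each satisfies the printed assumptions of [1, Theorem 3.3] and three of (H1)–(H4). In each, $\Omega=\{0\}$ but $x_n\not\to0$. We take $C=E$, so that $K_n=E$, and

$$\sigma_n=\tfrac14,\qquad\delta_n=\tfrac12,\qquad\gamma_n=\tfrac1{n+4},\qquad\beta_n=\tfrac12-\gamma_n.$$

Unless stated otherwise, $E=\mathbb R$, $f(x)=\frac12|x|^2$, $\alpha=L=1$, $k=0$ and $\lambda=\alpha_n=\frac12$.

**Example 5.1** (without (H1)) Let $f(x)=x^4/4$ and $Ax=Tx=x$. Take any $\lambda>0$ and $x_0=x_1=u=\sqrt\lambda$. If $w_n=\sqrt\lambda$, then $y_n^3=w_n^3-\lambda w_n=0$, so $v_n=z_n=w_n$. Hence $x_n=\sqrt\lambda$ for all $n$. For this $f$, no positive value of $\alpha$ makes the statement true.

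**Example 5.2** (without (H2)) Let $A=0$. Put $Tx=0$ for $x\le1$ and $Tx=(x+1)/2$ for $x>1$. Then $F(T)=\{0\}$, and (1.1) holds because $x-Tx$ lies between $0$ and $x$. Since $T$ maps $(1,\infty)$ into itself, the choice $x_0=x_1=u=2$ gives $x_n>1$ for all $n$.

**Example 5.3** (without (H3)) Let $A=0$, $T=0$, $\alpha_n=\gamma_n/\beta_n$, $x_0=x_1=1$ and $u=2$. By induction,

$$x_{n+1}=\delta_n+\beta_n(1-\alpha_n)+2\gamma_n=1.$$

**Example 5.4** (without (H4)) Fix any $k\in(0,1)$. Let $E=\mathbb C$, viewed as the Euclidean plane, and let $Ax=ix$, which is monotone and $1$-Lipschitz. For $\lambda\in(0,1)$ we have $z_n=gw_n$, where $g=1-\lambda^2-i\lambda$. Take

$$\alpha_n=\lambda,\qquad Tx=tx,\qquad t=1+(g^{-1}-1)/\lambda.$$

Then $v_n=g^{-1}z_n=w_n$, so $x_0=x_1=u=1$ gives $x_n=1$ for all $n$. Since $t\neq1$, we have $F(T)=\{0\}$, and (1.1) reads

$$\operatorname{Re}(1-t)\ge\tfrac{1-k}2|1-t|^2.$$

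As $\lambda\uparrow1$ we have $t\to i$, and the two sides tend to $1$ and $1-k$. So $T$ is $(k,0)$-Bregman demigeneralized when $\lambda$ is close to $1$.
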